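\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Pow}{\mathrm{Power}}
\newcommand{\RSS}{\mathrm{RSS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
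\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}

\title{\bf Functional knockoffs with unknown covariance operators: rigidity, construction and the sharp detection boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of functional model-X knockoffs assumes that the covariance operator of the covariates is known, whereas in practice it must be learned. We determine what knockoffs learned from Gaussian curves can achieve. First, a sampler that always departs from orthogonal mixing of the observed curves across subjects has worst-case false discovery rate (FDR) one, at every sample size. This applies to the usual plug-in samplers. Second, we construct knockoffs by such mixing and bound their FDR in finite samples, for every response model and every knockoff statistic. Third, we prove that their detection boundary is rate-optimal among all samplers, including the logarithmic factors. With $n$ subjects, $p$ curves and eigenvalue decay $l^{-\alpha}$, the smallest detectable squared signal has order $\{n^{-1}+(p/n)^{\alpha}\}\log p$ when $p\le n/20$ and the covariate graph is arbitrary. It has order $(\sqrt{\log p}/n)^{2\alpha/(2\alpha+1)}\log p$ when $p\ge n$ and the graph is unknown with bounded degree. In the latter case a procedure outside the knockoff framework attains $n^{-1}\log p$ in the linear models used for the lower bound. The polynomial loss is therefore due to the framework itself.
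\end{abstract}

\section{Introduction}

Selecting the covariates that influence a response, with control of the false discovery rate (FDR), is a basic task in modern data analysis. The knockoff filter of Barber and Cand\`es (2015) does so by comparing each covariate with a synthetic control. Its model-X version (Cand\`es et al., 2018) is valid for every conditional law of the response and every importance statistic, provided that the law of the covariates is known.

Much later work addresses this proviso for scalar covariates. Barber et al.\ (2020) bounded the FDR of a sampler built on a fixed approximation of the covariate law, and gave a converse for such samplers. Huang and Janson (2020) obtained exact Gaussian knockoffs by conditioning on sufficient statistics. They require more than $2p$ observations or a known sparse graph, and study estimated graphs numerically. Fan et al.\ (2023, 2025) proved asymptotic FDR control for particular statistics. Reyero Lobo et al.\ (2026) proposed a variant in which the sampler uses the response.

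In neuroimaging and other applications, each covariate is a curve. Qiao, Long and Li (2024) extended model-X knockoffs to this setting. They established FDR and power results for exact functional knockoffs, and argued that a curve and its knockoff should stay well separated in every principal direction. Their algorithm, however, samples from an estimated covariance operator, and their theory does not cover that step. The scalar results do not fill the gap. Gaussian measures on a function space with different covariances are typically singular, which makes likelihood ratio bounds vacuous, and the dimension always exceeds the sample size. Without further assumptions, even a single conditional independence hypothesis cannot be tested for Gaussian curves (Lundborg et al., 2022). Under such assumptions, specific asymptotic tests are available (Lundborg et al., 2022; Fang et al., 2024).

This paper asks whether functional knockoffs can be learned from data while keeping the model-X guarantee, and how much power this must cost. We make three contributions.

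First, we prove a rigidity theorem. If a sampler has nontrivial worst-case FDR, then it cannot consistently avoid \emph{rotations}, that is, knockoffs obtained by applying an orthogonal matrix to the $n$ observed curves of a covariate. No amount of additional unlabelled data removes this restriction.

Second, we construct rotation knockoffs. They are whole curves and need no knowledge of eigenfunctions. Their FDR bound holds for all responses and statistics, with no minimum signal condition on the covariate graph. The distance between a curve and its knockoff is a tuning parameter, and reducing it compensates for the dependence that cannot be learned.

Third, we prove a matching lower bound over all samplers and statistics. For an arbitrary graph, ignorance of the covariance leaves the rate unchanged if and only if $p\lesssim n^{1-1/\alpha}$. This is the functional counterpart of the requirement $n>2p$. When $p\ge n$ the loss is polynomial, even for graphs of degree one. Li and Fithian (2021) found limits on the power of all fixed-X knockoff filters that stem from collinearity. The limits here arise in almost uncorrelated designs and stem from learning. To our knowledge they give the first sharp detection boundary for learned functional knockoffs.

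Section~\ref{sec:frame} sets up the problem and states the rigidity theorem. Section~\ref{sec:cons} gives the construction and its guarantees. Section~\ref{sec:lower} establishes optimality. The proofs are in the Supplementary Material.

\medskip
{\bf Notation.} Let $[p]=\{1,\dots,p\}$ and $\cH=L_2(\mathcal U)$ for a compact interval $\mathcal U$. We write $\|\cdot\|$ for the norm of any Hilbert space, including the Frobenius and Hilbert--Schmidt norms, and $\|\cdot\|_{\cL}$ for the operator norm. A list of $k$ elements of a Hilbert space is treated as a matrix with $k$ rows, so that $A^\T B=\sum_i A_i\otimes B_i$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $\alpha,\mu,M$ below, and on $s$ in Setting~II.

\section{Framework for learned functional knockoffs}\label{sec:frame}

\subsection{Definition}

Let $X=(X_1,\dots,X_p)$ be a centred Gaussian element of $\cH^p$ with covariance operator matrix $\Sigma=(\Sigma_{jk})$. Let $\omega_{j1}\ge\omega_{j2}\ge\cdots$ be the eigenvalues of $\Sigma_{jj}$. The response $Y$ takes values in a separable Hilbert space. Covariate $j$ is null if $Y$ is independent of $X_j$ given $X_{-j}$, and $S$ is the set of nonnull covariates.

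We observe the curves $X_{ij}$ of $m$ independent subjects and the responses $Y_i$ of the first $n\le m$. Qiao et al.\ (2024) consider $m=n$. Write $\bX_j=(X_{1j},\dots,X_{nj})^\T$. When we work with a subset of the subjects, $\bX_j$ and $\bY$ denote the corresponding rows.

\begin{definition}
A \emph{sampler} is a randomized map from the observed curves to knockoffs $\widetilde\bX_1,\dots,\widetilde\bX_p\in\cH^n$. It has no access to $\Sigma$ or to the responses. A \emph{knockoff statistic} $W\in\mathbb R^p$ is a measurable function of the data and the knockoffs such that, for each $j$, exchanging $\bX_j$ with $\widetilde\bX_j$ changes the sign of $W_j$ and leaves $W_{-j}$ unchanged.
\end{definition}

Fix $q\in(0,1)$. The knockoff+ filter selects $\widehat S=\{j:W_j\ge T\}$, where
\[
T=\min\Big\{t\in\{|W_j|:W_j\neq0\}:\ \frac{1+|\{j:W_j\le-t\}|}{|\{j:W_j\ge t\}|}\le q\Big\}
\]
and $\min\emptyset=\infty$. Put $\FDR=\E\{|\widehat S\setminus S|/(|\widehat S|\vee1)\}$ and $\Pow=\E|\widehat S\cap S|/|S|$.

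Let $\cP$ be the class of covariate laws satisfying the next three conditions, for given $\alpha>1$, $\mu\in(0,1)$, $M>0$ and $s\ge1$.

\begin{condition}\label{c1}
$0<\omega_{jl}\le l^{-\alpha}$ for all $j$ and $l$.
\end{condition}
\begin{condition}\label{c2}
$\mu\diag(\Sigma_{11},\dots,\Sigma_{pp})\preceq\Sigma\preceq\mu^{-1}\diag(\Sigma_{11},\dots,\Sigma_{pp})$.
\end{condition}
\begin{condition}\label{c3}
For each $j$ there are $N_j\subseteq[p]\setminus\{j\}$ with $|N_j|\le s$ and operators $B_{jk}$ with $\sum_k\|B_{jk}\|^2\le M^2$ such that $\E(X_j\mid X_{-j})=\Sigma_{jj}^{1/2}\sum_{k\in N_j}B_{jk}X_k$.
\end{condition}

Condition~\ref{c1} involves no eigenvalue gaps. Condition~\ref{c2} bounds the spectrum of the correlation operator matrix, and its lower half is implied by Condition~4 of Qiao et al.\ (2024). For neighbourhoods of bounded size, Condition~\ref{c3} follows from their Conditions~5 and~11(i), since $\sum_{l,l'}l^{\alpha}(l+l')^{-2\tau-1}<\infty$ when $\tau>\alpha/2+1$.

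The \emph{worst-case FDR} of a sampler is
\[
\FDR^*=\sup\FDR ,
\]
where the supremum runs over $\cP$, all conditional laws of $Y$ given $X$, and all knockoff statistics. The model-X guarantee is the statement $\FDR^*\le q$. By Borel isomorphism, restricting to real responses does not change $\FDR^*$.

\subsection{Rigidity}

Call $\widetilde\bX_j$ a \emph{rotation} if $\widetilde\bX_j=O\bX_j$ for some orthogonal $n\times n$ matrix $O$. By polar decomposition, this holds exactly when $\widetilde\bX_j^\T\widetilde\bX_j=\bX_j^\T\bX_j$, that is, when the two sample covariance operators coincide.

\begin{theorem}\label{t1}
For all $n,m,p,s$ and every sampler,
\[
\inf_{\cP}\ \PP\big(\widetilde\bX_j\text{ is not a rotation for at least }1/q\text{ indices }j\big)\le\FDR^*.
\]
\end{theorem}

\begin{remark}
Let $p\ge1/q$. A sampler that adds fresh, nonzero Gaussian noise to a fitted conditional mean produces a rotation with probability zero. The same is true of a sampler whose output has rank below $n$. Such samplers, including the plug-in Algorithm~2 of Qiao et al.\ (2024), have $\FDR^*=1$ however large $m$ is. This is a worst-case statement. It does not assert that a particular statistic fails in a particular model.
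\end{remark}

\section{Constructing functional knockoffs by rotation}\label{sec:cons}

We consider two settings, with $n,p\to\infty$. In each, $h$ measures the dependence that a sampler cannot resolve.
\begin{description}
\item[Setting I (arbitrary graph).] $s=p-1$, $m=n$, $p\le n/20$, and $h=(p/n)^{\alpha}$.
\item[Setting II (unknown sparse graph).] $s$ is fixed, $m\ge n$, $p\ge n$, and $h=(\sqrt{\log p}/m)^{2\alpha/(2\alpha+1)}$. We assume $\log p=o(nh)$, which for $m=n$ means $\log p=o(n^{1/(\alpha+1)})$.
\end{description}
In both settings put
\[
\psi=(n^{-1}+h)\log p,\qquad \ell=\log(pn).
\]

\subsection{Algorithms}

Suppose that $d$ orthonormal functions have been chosen for each covariate. For a block of $n_1$ subjects, let $\Xi_k\in\mathbb R^{n_1\times d}$ hold the scores of covariate $k$. The basic step builds knockoffs for an index set $\cA$ while adjusting for a set $\cT\supseteq\cA$ with $|\cT|d\le n_1/4$. A parameter $r\in(0,1]$ sets the distance between originals and knockoffs.

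\begin{algo}[Rotation step]\label{a1}\
\begin{enumerate}
\item Put $\Xi=(\Xi_k)_{k\in\cT}$ and $G=\Xi^\T\Xi$. For $j\in\cA$, let $\Pi_j$ project onto the columns of $(\Xi_k)_{k\in\cT\setminus\{j\}}$, and put
\[
H_j=\Xi_j^\T(I-\Pi_j)\Xi_j,\qquad \Gamma_j=(r/n_1)^{1/2}H_j .
\]
Let $\Gamma$ be the $|\cA|d\times|\cT|d$ matrix with $(j,j)$ blocks $\Gamma_j$ and all other blocks zero.
\item If $\Gamma^\T\Gamma\preceq G/2$ fails, set $V=0$ and $O_j=I$, and return the original curves. Otherwise draw $U$ uniformly among the $n_1\times|\cA|d$ matrices with $U^\T U=I$ and $U^\T\Xi=0$, and put
\begin{equation}\label{V}
V=(V_j)_{j\in\cA}=\Xi G^{-1}\Gamma^\T+U(I-\Gamma G^{-1}\Gamma^\T)^{1/2}.
\end{equation}
\item Let $P_j=V_jV_j^\T$, and let $P_j'$ project onto $\spn(\Xi,V)\ominus\spn(\Xi,V_{-j})$. Return
\[
\widetilde\bX_j=O_j\bX_j,\qquad O_j=(I-2P_j)(I-2P_j'),\qquad j\in\cA .
\]
\end{enumerate}
\end{algo}

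Since $V^\T V=I$, $V^\T\Xi=\Gamma$ and $P_j'\Xi=0$,
\begin{equation}\label{act}
O_j\Xi_j=\Xi_j-2V_j\Gamma_j,\qquad O_j\Xi_k=\Xi_k\quad(k\in\cT\setminus\{j\}).
\end{equation}
On the scores, Algorithm~\ref{a1} is thus a fixed-X group knockoff construction (Barber and Cand\`es, 2015; Dai and Barber, 2016), randomized as in Huang and Janson (2020). Two features are added. The second reflection extends it to whole curves by a rotation that is close to the identity. Also, the gap $\Gamma_j^2$ is proportional to the \emph{square} of the residual covariance, so directions of small variance, about which little can be learned, move very little.

\begin{algo}[Rotation knockoffs]\label{a2}
Take disjoint sets of subjects $I_1,I_2$ of size $m_0=\lfloor m/4\rfloor$ and $I_3,I_4\subset[n]$ of size $n_0=\lfloor n/4\rfloor$. Let $d=\lfloor n_0/(4p)\rfloor$ in Setting~I and $d=\lceil h^{-1/\alpha}\rceil$ in Setting~II.
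\begin{enumerate}
\item For each $k$, compute the $d$ leading eigenfunctions of $m_0^{-1}\sum_{i\in I_1}X_{ik}\otimes X_{ik}$. All scores refer to these functions.
\item In Setting~I, put $\widehat N_j=[p]\setminus\{j\}$ and run Algorithm~\ref{a1} on $I_4$ with $\cA=\cT=[p]$.
\item In Setting~II, let $\widehat N_j\subset[p]\setminus\{j\}$ be the set of size $s$ whose scores give the smallest residual sum of squares when $X_j$ is regressed on them over $I_2$. Colour $[p]$ with $2s+1$ colours so that $j$ and $k$ differ whenever $k\in\widehat N_j$. Give each colour its own block of $\lfloor n_0/(2s+1)\rfloor$ subjects from $I_4$. For each $j$, run Algorithm~\ref{a1} independently on the block of its colour, with $\cA=\{j\}$ and $\cT=\widehat N_j\cup\{j\}$.
\item Set $\widetilde X_{ij}=X_{ij}$ for all remaining pairs $(i,j)$.
\end{enumerate}
\end{algo}

The colouring can be found greedily, because every subgraph has average degree at most $2s$. The subset search takes $O(p^{s+1})$ regressions. The use of colour blocks follows Huang and Janson (2020), and leaving some rows unchanged follows Barber and Cand\`es (2019).

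\subsection{FDR control and power}

Theorems~\ref{t2} and~\ref{t3} are nonasymptotic. They hold once $n\ge C$ and, in Setting~II, $\log p\le nh/C$.

\begin{theorem}\label{t2}
In Setting I or II, for all $r\in(0,1]$ and $q\in(0,1)$, Algorithm~\ref{a2} satisfies
\[
\FDR^*\le q+C(rnh\ell)^{1/2}+C/n .
\]
\end{theorem}

\begin{remark}
In Setting~I the algorithm does not use $\alpha$, $\mu$ or $M$, and any fixed $r$ is asymptotically valid when $p=o\{n(n\log n)^{-1/\alpha}\}$. Theorem~\ref{t2} covers the group-lasso statistics of Qiao et al.\ (2024), computed without centring. Their principal components use the originals only, but for rotations these equal the components of the pooled curves, which are invariant under swaps.
\end{remark}

As in Lundborg et al.\ (2022), we measure the signal by the partial covariance
\[
\Theta_j=\E\big[\{X_j-\E(X_j\mid X_{-j})\}\otimes Y\big].
\]
Let $\cM(\theta)$ be the set of centred Gaussian laws of $(X,Y)$ with covariate law in $\cP$, $\E\|Y\|^2\le1$, $|S|\ge2/q$ and $\min_{j\in S}\|\Theta_j\|\ge\theta$. For these laws, $j$ is null exactly when $\Theta_j=0$. The class covers scalar-on-function and function-on-function linear regression with Gaussian errors, and places no upper bound on $|S|$. A lower bound on $|S|$ is natural, since the filter never returns a nonempty set of size below $1/q$.

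For a block $B$ of labelled subjects, let $\Pi_j$ project onto the scores indexed by $\widehat N_j$, and put
\[
\widehat\Theta_j(B)=(|B|-|\widehat N_j|d)^{-1}\,\Xi_j^\T(I-\Pi_j)\bY .
\]
Let $\Delta_j$ be the score matrix of $\bX_j-\widetilde\bX_j$ on the block where $j$ is rotated. With $\dag$ denoting the Moore--Penrose inverse, define
\begin{equation}\label{W}
W_j=\|\widehat\Theta_j(I_3)\|\,\sign\big\langle\widehat\Theta_j(I_3),(\Delta_j^\T\Delta_j)^{\dag1/2}\Delta_j^\T\bY\big\rangle .
\end{equation}
On labelled subjects outside $I_4$ we have $X_{ij}=(X_{ij}+\widetilde X_{ij})/2$. Computing from these averages shows that (\ref{W}) is a knockoff statistic.

\begin{theorem}\label{t3}
In Setting I or II, let $\epsilon\in(0,1)$ and $r=\min\{\mu/512,\ \epsilon^2/(nh\ell)\}$. Then Algorithm~\ref{a2} has $\FDR^*\le q+C\epsilon+C/n$, and the statistic (\ref{W}) satisfies
\[
\inf_{\cM(\theta)}\Pow\ge1-C\Big(\frac{\psi}{q\epsilon^2\theta^2}+\frac1p+\frac1n\Big).
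\]
\end{theorem}

\section{The detection boundary}\label{sec:lower}

Let $\cM_0(\theta)\subset\cM(\theta)$ consist of the models $Y=\sum_j\langle\beta_j,X_j\rangle+\varepsilon$ with $\sum_j\|\beta_j\|\le2$ and an independent error of variance at least $1/4$.

\begin{theorem}\label{t4}
In Setting I or II, let $0<\theta\le q/10$ and $\theta^2=o(\psi)$. For every sequence of samplers and knockoff statistics,
\[
\inf_{\cM_0(\theta)}\Pow\le2\,\FDR^*+o(1).
\]
\end{theorem}

Letting $\epsilon\to0$ slowly in Theorem~\ref{t3} gives the main conclusion.

\begin{corollary}\label{cor}
In Setting I or II, let $0<\theta\le q/10$. If $\theta^2/\psi\to\infty$, rotation knockoffs achieve $\FDR^*\le q+o(1)$ and power tending to one uniformly over $\cM(\theta)$. If $\theta^2/\psi\to0$, every sampler with $\FDR^*\le q+o(1)$ has worst-case power at most $2q+o(1)$, whatever the statistic.
\end{corollary}

\begin{remark}
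The proof shows that the term $n^{-1}\log p$ is unavoidable even when $\Sigma$ is known. In Setting~I, learned knockoffs attain this rate exactly when $p\lesssim n^{1-1/\alpha}$. In Setting~II with $p$ polynomial in $n$, about $m=n^{1+1/(2\alpha)}$ subjects are necessary and sufficient to attain it, up to logarithmic factors. There $h$ has the form of a nonparametric testing rate (Ingster and Suslina, 2003). Its exponent is better than that of the rate $m^{-\alpha/(\alpha+1)}$ for functional linear prediction (Cai and Yuan, 2012). The sampler has to detect the important neighbours, but it need not estimate their effects.
\end{remark}

\begin{remark}\label{r:gap}
Condition~4 of Qiao et al.\ (2024) implies $\E\langle X_j-\widetilde X_j,\phi_{j1}\rangle^2\gtrsim\omega_{j1}$, where $\phi_{j1}$ is the leading eigenfunction. Suppose that a sampler has the corresponding property $\sum_{i\le n}\langle X_{ij}-\widetilde X_{ij},\phi_{j1}\rangle^2\gtrsim n\omega_{j1}$ with probability tending to one, uniformly over $j$ and $\cP$. We show in Section~\ref{s:t4} that $\FDR^*\to1$ whenever $nh\log p\to\infty$. Thus learned knockoffs must move towards the originals in this regime.
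\end{remark}

The loss in Corollary~\ref{cor} is not inherent in the selection problem. For a real response, let $v_j$ be the minimum-norm maximizer of $v^\T\bY$ over
\[
\Big\{v\in\mathbb R^n:\|v\|\le1,\ \max_{k\ne j}\|\bX_k^\T v\|\le C_1\sqrt{\log p}\Big\},
\]
and select $j$ when $\|\bX_j^\T v_j\|>C_2\sqrt{\log p}$. Constrained weights of this kind are familiar from Javanmard and Montanari (2014) and Zhu and Bradic (2018).

\begin{theorem}\label{t5}
In Setting II there are constants $C_1,C_2$ with the following properties. For every law in $\cP$ and every conditional law of $Y$, the rule selects a null covariate with probability at most $C/p$. Its power tends to one uniformly over $\cM_0(\theta)$ if $n\theta^2/\log p\to\infty$.
\end{theorem}

For example, let $m=n$, $\alpha=2$ and $p=n^2$. Learned knockoffs need $\theta^2$ of order $n^{-4/5}(\log n)^{7/5}$, whereas this rule works above $n^{-1}\log n$. The difference is the cost of building controls without the response and requiring validity for every statistic.

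Our results concern fully observed, centred Gaussian curves and identify rates. The constants are not optimized, and we have not studied numerical performance.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\bigskip
\begin{center}{\bf\large Supplementary Material}\end{center}

\section{Technical proofs}

We use three standard facts, each for $t\ge1$.
\begin{itemize}
\item[F1.] Let $(a_i,b_i)_{i\le k}$ be i.i.d.\ centred, jointly Gaussian pairs in Hilbert spaces. With probability at least $1-2e^{-t}$,
\[
\Big\|\sum_i\{a_i\otimes b_i-\E(a_1\otimes b_1)\}\Big\|\le C(\E\|a_1\|^2\,\E\|b_1\|^2)^{1/2}(\sqrt{kt}+t).
\]
The same bound with $b_i=a_i$ holds for $|\sum_i(\|a_i\|^2-\E\|a_1\|^2)|$. This is Bernstein's inequality in Hilbert space (Pinelis, 1994). By rotational invariance it also applies to $a^\T\Pi b$ and $\|\Pi a\|^2$ for an independent projection $\Pi$ of rank $k$.
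\item[F2.] The singular values of a standard Gaussian $k\times k'$ matrix with $k\ge k'$ lie within $\sqrt{k'}+\sqrt{2t}$ of $\sqrt k$ with probability at least $1-2e^{-t}$ (Davidson and Szarek, 2001).
\item[F3.] Let $\widehat Q$ be the sample covariance of $k$ centred Gaussian elements with covariance $Q$, where $\|Q\|_{\cL}\le1$ and $\tr Q+t\le k$. Then $\|\widehat Q-Q\|_{\cL}\le C\{(\tr Q+t)/k\}^{1/2}$ with probability at least $1-e^{-t}$ (Koltchinskii and Lounici, 2017).
\end{itemize}
In Setting~II put $K_0=h^{-1/\alpha}$, so that $m=K_0^{\alpha+1/2}\sqrt{\log p}$. From $\log p=o(nh)$ and $m\ge n$ we obtain
\begin{equation}\label{II}
mh=\sqrt{K_0\log p},\qquad \log p=o(K_0),\qquad n^{1/(\alpha+1)}\le K_0=o(n).
\end{equation}

\subsection{Proof of Theorem~\ref{t1}}

Fix an orthonormal basis of $\cH$ and $\epsilon>0$, and let $\Psi=\diag(\epsilon4^{-l}l^{-\alpha})_{l\ge1}$. A superscript $K$ denotes the leading $K\times K$ block. The inverse Wishart laws $\mathrm{IW}_K(K+2,\Psi^K)$ are consistent in $K$ and have means $\Psi^K$. They therefore define a random trace-class operator of infinite rank (Dawid, 1981).

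Draw $\Sigma_{11},\dots,\Sigma_{pp}$ independently from this prior, and let $X_1,\dots,X_p,Y$ be independent. Conditions~\ref{c2} and~\ref{c3} then hold. Since $\omega_{jl}\le\sum_{l'\ge l}(\Sigma_{jj})_{l'l'}$, Markov's inequality shows that Condition~\ref{c1} fails with prior probability at most $p\epsilon$.

Put $A_j=\Psi+\sum_{i\le m}X_{ij}\otimes X_{ij}$, and define $\widetilde A_j$ by replacing $\bX_j$ with $\widetilde\bX_j$. Given the first $K'\ge K$ coordinates of all curves, $\Sigma_{jj}^K$ has law $\mathrm{IW}_K(K+2+m,A_j^K)$, by conjugacy and marginalization. This law does not depend on $K'$. By martingale convergence it is also the posterior given the whole curves, and hence given the curves and the knockoffs. Denote its density by $f_j$, and let $\tilde f_j$ be the density with $\widetilde A_j$ in place of $A_j$.

For each draw of $\Sigma$,
\[
W_j=\sign\{f_j(\Sigma_{jj}^K)-\tilde f_j(\Sigma_{jj}^K)\}
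\]
defines a knockoff statistic, and $W_j=0$ if $\widetilde\bX_j$ is a rotation. Let $\lambda_1,\dots,\lambda_K$ be the eigenvalues of $(A_j^K)^{-1}\widetilde A_j^K$. The posterior probability that $W_j\le0$ is at most
\[
\int(f_j\tilde f_j)^{1/2}=\prod_{l\le K}\Big(\frac{2\sqrt{\lambda_l}}{1+\lambda_l}\Big)^{(K+2+m)/2}.
\]
If $\widetilde\bX_j$ is not a rotation, some finitely supported vector $u$ has $\lambda=u^\T\widetilde A_ju/u^\T A_ju\neq1$. For all large $K$ we have $\min_l\lambda_l\le\lambda\le\max_l\lambda_l$. The product is then at most $\{2\sqrt\lambda/(1+\lambda)\}^{K/2}$, which tends to zero.

The joint law of the data and the knockoffs does not depend on $K$. By dominated convergence, with probability tending to one as $K\to\infty$, $W_j$ equals one for all non-rotations and zero otherwise. If there are at least $1/q$ non-rotations, the filter selects them, and every selection is false. Averaging over the prior shows that $(1-p\epsilon)$ times the infimum in the theorem is at most $\FDR^*+p\epsilon$. Let $\epsilon\to0$. \qed

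\subsection{Proof of Theorem~\ref{t2}}

The proof rests on four lemmas. The first is the leave-one-out argument of Barber et al.\ (2020), included for completeness.

\begin{lemma}\label{l1}
Let $\epsilon\ge0$. Suppose that each null $j$ has a random variable $E_j$ such that
\begin{equation}\label{odds}
\E\{g\,1(W_j>0,\ E_j\le\epsilon)\}\le e^{\epsilon}\,\E\{g\,1(W_j<0)\}
\end{equation}
for all nonnegative functions $g$ of $(|W_j|,W_{-j})$. Then $\FDR\le qe^\epsilon+\PP(\max_{j\notin S}E_j>\epsilon)$.
\end{lemma}

\begin{proof}
Let $T_j$ be the threshold after $W_j$ is replaced by $|W_j|$, and put
\[
g_j=\frac{1(|W_j|\ge T_j)}{1+|\{k\ne j:W_k\le-T_j\}|}.
\]
Then $1(j\in\widehat S)/(|\widehat S|\vee1)\le qg_j1(W_j>0)$. By (\ref{odds}) it suffices to show that $\sum_jg_j1(W_j<0)\le1$. Let $D=\{j:W_j\le-T_j\}$. If $j,k\in D$ and $T_j\le T_k$, the two modified vectors have the same counts at level $T_j$, so $T_k=T_j$. Hence $g_j\le1/|D|$ for $j\in D$, and all other terms vanish.
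\end{proof}

From now on, population quantities involving the scores or $\widehat N_j$ are conditional on $I_1$ and $I_2$. Write $\xi_N$ for the scores of the covariates in $N$ for a new subject. Let $Q_k$ project onto the orthogonal complement of the $d$ estimated eigenfunctions of covariate $k$.

Let $\Lambda_j$ be the covariance of $X_j$ given $X_{-j}$. Condition~\ref{c2} gives $\mu\Sigma_{jj}\preceq\Lambda_j\preceq\Sigma_{jj}$. By Condition~\ref{c3} and the factorization lemma of Douglas (1966),
\[
\E(X_j\mid X_{-j})=\Lambda_j^{1/2}u_j,\qquad u_j=\sum_{k\in N_j}B'_{jk}X_k,\qquad\sum_k\|B_{jk}'\|^2\le M^2/\mu .
\]
Put $\nu_j=u_j-\E(u_j\mid\xi_{\widehat N_j})$, let $L_j$ be its covariance, and let $b_j=\E\|\Lambda_j^{1/2}\nu_j\|^2$. We always have $\tr L_j\le\E\|u_j\|^2\le M^2/\mu^2$.

\begin{lemma}\label{l2}
With probability at least $1-C/n$, for all $j$,
\[
\|Q_j\Sigma_{jj}Q_j\|_{\cL}\lesssim h,\qquad b_j\lesssim h,\qquad \ell\tr L_j\lesssim nh .
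\]
\end{lemma}

\begin{proof}
Let $\lambda=C_0d^{-\alpha}$ with $C_0\ge1$, and let $\widehat\Sigma_{jj}$ be the sample covariance on $I_1$. The covariance of $(\Sigma_{jj}+\lambda)^{-1/2}X_j$ has operator norm at most one. Its trace is at most $\sum_l\min(1,l^{-\alpha}/\lambda)\le CC_0^{-1/\alpha}d$. For large $C_0$, F3 gives
\[
\pm(\widehat\Sigma_{jj}-\Sigma_{jj})\preceq(\Sigma_{jj}+\lambda)/2\quad\text{for all }j
\]
with probability at least $1-pe^{-cm}$. On this event the $(d+1)$th eigenvalue of $\widehat\Sigma_{jj}$ is at most $2\lambda$, and $\Sigma_{jj}\preceq2\widehat\Sigma_{jj}+\lambda$. Thus $\|Q_j\Sigma_{jj}Q_j\|_{\cL}\le5\lambda\lesssim h$.

By Condition~\ref{c2}, the covariance of $(Q_kX_k)_{k\in[p]}$ also has operator norm $O(h)$. For every $N\supseteq N_j$ it follows that
\begin{equation}\label{trunc}
\E\|u_j-\E(u_j\mid\xi_N)\|^2\le\E\Big\|\sum_kB'_{jk}Q_kX_k\Big\|^2\lesssim h .
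\end{equation}
In Setting~I this gives $b_j\le\tr L_j\lesssim h$ and completes the proof. In Setting~II we have $\ell\lesssim nh$, so only the bound on $b_j$ remains.

Enlarge $N_j$ to a set $N$ of size $s$. Let $N'$ be any candidate set of size $s$, and put $F=N\cup N'$ and $\varepsilon=X_j-\E(X_j\mid\xi_F)$. For $A\in\{N,N'\}$ put $f_A=\E(X_j\mid\xi_F)-\E(X_j\mid\xi_A)$ and $D_A=\E\|f_A\|^2$. On $I_2$, with $\Pi_A$ projecting onto the scores indexed by $A$,
\[
\RSS(A)-\RSS(F)=\|(I-\Pi_A)f_A+(\Pi_F-\Pi_A)\varepsilon\|^2 .
\]
Take $t=(s+2)\ell$ and expand the square. The following bounds hold with probability at least $1-Ce^{-t}$.
\begin{itemize}
\item Since $f_A$ is independent of $\xi_A$, F1 places $\|(I-\Pi_A)f_A\|^2$ in $[m_0D_A/4,\,2m_0D_A]$.
\item Given the scores, the cross term is centred Gaussian with variance at most $8m_0D_A$. Its absolute value is therefore at most $m_0D_A/8+Ct$.
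\item By F1, $\|(\Pi_F-\Pi_A)\varepsilon\|^2$ is within $C(\sqrt{dt}+t)$ of $(|F|-s)d\,\E\|\varepsilon\|^2$. This centre is the same for $N$ and $N'$.
\end{itemize}
A union bound covers all of the at most $p^{s+1}$ pairs $(j,N')$. For $N'=\widehat N_j$ we have $\RSS(N')\le\RSS(N)$, so
\[
D_{N'}\le24D_N+C(\sqrt{dt}+t)/m\lesssim h
\]
by (\ref{II}) and (\ref{trunc}). Finally, $b_j=D_{N'}+\E\|\Lambda_j^{1/2}\{u_j-\E(u_j\mid\xi_F)\}\|^2\lesssim h$.
\end{proof}

Next fix a null $j$ and consider the block on which it is rotated. Condition on all other subjects and their knockoffs. Let $(f_l)$ be an orthonormal eigenbasis of $L_j$, with eigenvalues $\lambda_l$. Enlarging the probability space if necessary, we can write for each subject
\begin{equation}\label{rep}
X_j=\E(X_j\mid\xi_{\widehat N_j})+\sum_lw_l\Lambda_j^{1/2}f_l,\qquad w_l=\langle\nu_j,f_l\rangle+g_l ,
\end{equation}
where the $g_l$ are i.i.d.\ standard normal and independent of $X_{-j}$. Let $w$ and $\nu$ be the $n_1\times\infty$ arrays of the $w_l$ and the $\langle\nu_j,f_l\rangle$.

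Define $\PP_0$ by taking $w_l=g_l$ in (\ref{rep}). The law of $X_{-j}$, the sampler and the conditional law of $Y$ are kept as they are; the last depends on $X_{-j}$ only. By the Cameron--Martin formula,
\begin{equation}\label{CM}
Z:=d\PP/d\PP_0=\exp(\langle\nu,w\rangle-\|\nu\|^2/2).
\end{equation}
Let $\iota$ replace $(w,V_j)$ by $(O_jw,-V_j)$, leaving $\bX_{-j}$, $\bY$ and all other $V_k$ unchanged.

\begin{lemma}\label{l3}
The map $\iota$ is an involution that preserves $\PP_0$. It exchanges $\bX_j$ with $\widetilde\bX_j$ and leaves all other knockoffs unchanged.
\end{lemma}

\begin{proof}
Write $R=I-2P_j$ and $R'=I-2P_j'$, both equal to $I$ if $V=0$. By (\ref{act}) and (\ref{rep}), $\iota$ sends $\bX_j$ to $O_j\bX_j$ and $(\Xi,V)$ to $(R\Xi,RV)$. It therefore sends $O_k$ to $RO_kR$ for every $k\in\cA$.

For $k\neq j$ the ranges of $P_k$ and $P_k'$ are orthogonal to $V_j$, so $RO_kR=O_k$. For $k=j$ we get $RO_jR=R'R=O_j^{-1}$, so the new knockoff of covariate $j$ is $\bX_j$. In Setting~II, the other calls of Algorithm~\ref{a1} on this block do not use $\bX_j$, because of the colouring. This proves the algebraic claims.

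Under $\PP_0$, the pair $(w,V)$ is independent of $\bX_{-j}$, of $\bY$ and of those other calls, given $\Xi_{\widehat N_j}$. It thus suffices to consider $\Omega=(\Xi_{\widehat N_j},w,V)$, on which $\iota$ acts in two steps.

The first step replaces $w$ by $R'w$. Decompose $w$ into its linear regression on $\Xi$ and a residual. The residual has i.i.d.\ centred Gaussian rows and is independent of $(\Xi,V)$. The matrix $R'$ is orthogonal, is a function of $(\Xi,V)$, and fixes $\Xi$. Hence this step preserves the conditional law of $w$ given $(\Xi,V)$.

The second step replaces $\Omega$ by $R\Omega$. The law of $\Omega$ is invariant under every fixed orthogonal matrix $O$, because $(\Xi_{\widehat N_j},w)$ has i.i.d.\ centred Gaussian rows and (\ref{V}) is equivariant. Moreover $R(O\Omega)=OR(\Omega)O^\T$. If $O$ is an independent Haar matrix, then $OR(\Omega)$ is also Haar given $\Omega$. Therefore
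\[
R(\Omega)\Omega\overset{D}{=}R(O\Omega)\,O\Omega=OR(\Omega)\Omega\overset{D}{=}O\Omega\overset{D}{=}\Omega .\qedhere
\]
\end{proof}

Define $E_j=\log\{Z/(Z\circ\iota)\}$. By (\ref{CM}), $E_j=\langle\nu,(I-O_j)w\rangle$.

\begin{lemma}\label{l4}
On the event of Lemma~\ref{l2}, $E_j\le C\{rnh+(rnh\ell)^{1/2}\}$ with $\PP$-probability at least $1-Ce^{-2\ell}$.
\end{lemma}

\begin{proof}
Put $c_l=\lambda_l/(1+\lambda_l)$ and $\zeta=(c_l^{1/2}w_l)_{l\ge1}$. Each row of $\zeta$ has expected squared norm $\tr L_j$. Under $\PP$, given $\Omega$, the columns of $\nu$ are independent with laws $\cN(c_lw_l,c_lI)$. For orthogonal $O_j$ we have $x^\T(I-O_j)x=\|(I-O_j)x\|^2/2$. Hence
\begin{equation}\label{gauss}
E_j\mid\Omega\sim\cN(\kappa/2,\kappa),\qquad\kappa=\|(I-O_j)\zeta\|^2 .
\end{equation}
It remains to show that $\kappa\lesssim rnh$ with the stated probability. We may assume $V\ne0$.

Let $\eta$ be the scores of $X_j-\E(X_j\mid\xi_{\widehat N_j})$. The pair $(\eta,\zeta)$ is independent of $\xi_{\widehat N_j}$. By (\ref{rep}), for a single subject,
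\[
\|\E(\eta\otimes\zeta)\|^2\le\sum_l\lambda_l(1+\lambda_l)\|\Lambda_j^{1/2}f_l\|^2\lesssim b_j .
\]
Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ is the linear regression of $\zeta$ on $\eta$. Then $\zeta''$ is independent of $(\Xi,V)$.

By (\ref{act}), $(I-O_j)\eta=2(r/n_1)^{1/2}V_j\,\eta^\T(I-\Pi_j)\eta$. Since $\zeta'$ is linear in $\eta$, F1 with $t=2\ell$ gives
\begin{equation}\label{k1}
\|(I-O_j)\zeta'\|^2=\frac{4r}{n_1}\|\eta^\T(I-\Pi_j)\zeta'\|^2\lesssim r(nb_j+\ell\tr L_j).
\end{equation}

To handle $\zeta''$ we bound $\|I-O_j\|$. The matrix $(\Xi,V)$ has full column rank because $\Gamma^\T\Gamma\preceq G/2$. Thus $P_j$ and $P_j'$ both have rank $d$, and
\[
\|I-O_j\|^2=4\|P_j-P_j'\|^2=8\|(I-P_j')V_j\|^2 .
\]
Here $(I-P_j')V_j$ is the projection of $V_j$ onto the columns of $\Xi^\circ=(I-V_{-j}V_{-j}^\T)\Xi$. We have $\Xi^{\circ\T}\Xi^\circ\succeq G-\Gamma^\T\Gamma\succeq G/2$ and $V_j^\T\Xi^\circ=V_j^\T\Xi$. As $(G^{-1})_{jj}=H_j^{-1}$, it follows that
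\[
\|I-O_j\|^2\le16\tr(\Gamma_jH_j^{-1}\Gamma_j)\le16r\|\Xi_j\|^2/n_1\lesssim r,
\]
where the last step uses F1. Given $(\Xi,V)$, the array $(I-O_j)\zeta''$ is centred Gaussian with expected squared norm at most $\|I-O_j\|^2\tr L_j$. By F1 with $k=1$, $\|(I-O_j)\zeta''\|^2\lesssim r\ell\tr L_j$. Together with (\ref{k1}) and Lemma~\ref{l2}, this gives $\kappa\lesssim rnh$. The Gaussian tail bound in (\ref{gauss}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
We may assume $rnh\ell\le1$. By Lemma~\ref{l3}, $\iota$ changes the sign of $W_j$ and fixes $W_{-j}$. For $g$ as in Lemma~\ref{l1},
\[
\E_0\{Zg\,1(W_j>0,E_j\le\epsilon)\}\le e^\epsilon\,\E_0\{(Z\circ\iota)g\,1(W_j>0)\}=e^\epsilon\,\E_0\{Zg\,1(W_j<0)\},
\]
which is (\ref{odds}). Apply Lemma~\ref{l1} with $\epsilon=C(rnh\ell)^{1/2}$. By Lemmas~\ref{l2} and~\ref{l4} and a union bound, the remainder term is at most $C/n$. No bound depends on the response or the statistic.
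\end{proof}

\subsection{Proof of Theorem~\ref{t3}}

The FDR bound follows from Theorem~\ref{t2}. Next, $h\ell\lesssim\psi$. This is clear if $p\ge n^{(\alpha-1)/(2\alpha)}$. Otherwise we are in Setting~I, and $nh\ell\le n^{-(\alpha-1)/2}\ell\lesssim1$. Therefore
\begin{equation}\label{rn}
(rn)^{-1}\lesssim\psi/\epsilon^2 .
\end{equation}
We may assume $\theta^2\ge C\psi$ for a large $C$, since otherwise the claim is trivial. Work on the event of Lemma~\ref{l2}.

\emph{Feasibility.} Let $\Sigma^\xi$ be the covariance of the scores in one call of Algorithm~\ref{a1}. By F2, $n_1\Sigma^\xi/16\preceq G\preceq4n_1\Sigma^\xi$ with probability at least $1-2e^{-cn}$. Then $H_j^2\preceq\|G_{jj}\|_{\cL}G_{jj}\preceq16n_1^2\Sigma^\xi_{jj}$. Condition~\ref{c2} gives $\Gamma^\T\Gamma\preceq256rG/\mu\preceq G/2$. A union bound covers all calls.

\emph{Magnitudes.} Identify score vectors with elements of $\cH$, and let $\eta$ be as in Lemma~\ref{l4}. For any centred $a$ we have $\|\E(a\otimes Y)\|^2\le\|\mathrm{Cov}(a)\|_{\cL}\,\E\|Y\|^2$. Hence
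\[
\|\E(\eta\otimes Y)-\Theta_j\|\le b_j^{1/2}+\|Q_j\Sigma_{jj}Q_j\|_{\cL}^{1/2}\lesssim h^{1/2}.
\]
In $\Xi_j^\T(I-\Pi_j)\bY$, both $\Xi_j$ and $\bY$ may be replaced by their population residuals on $\xi_{\widehat N_j}$, which are independent of $\Pi_j$. Let $B_j$ be the block where $j$ is rotated. By F1 with $t=2\log p$, with probability at least $1-C/p$,
\begin{equation}\label{est}
\|\widehat\Theta_j(B)-\Theta_j\|\le C\psi^{1/2}\le\theta/8\qquad\text{for all }j\text{ and }B\in\{I_3,B_j\}.
\end{equation}
Let $\mathcal E$ be the intersection of the events so far. On $\mathcal E$, the norm $\|\widehat\Theta_j(I_3)\|$ is at most $\theta/8$ for null $j$ and at least $7\theta/8$ for nonnull $j$.

\emph{Signs.} Let $j\in S$ and $A=\widehat\Theta_j(I_3)/\|\widehat\Theta_j(I_3)\|$. By (\ref{act}), the sign of $W_j$ is that of $\langle A,V_j^\T\bY\rangle$. The $j$th block column of $\Xi G^{-1}$ is $(I-\Pi_j)\Xi_jH_j^{-1}$, so
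\[
V_j=(r/n_1)^{1/2}(I-\Pi_j)\Xi_j+UF_j,
\]
where $F_j$ is a function of $G$ with $\|F_j\|_{\cL}\le1$. By (\ref{est}), the first term contributes at least $(rn_1)^{1/2}\theta/4$ to $\langle A,V_j^\T\bY\rangle$. The matrix $U$ is uniform in a space of dimension at least $n_1/2$. Given the data, the second term therefore has second moment at most $2\|\bY\|^2/n_1$, whose expectation is at most~2. Let $F=|\{j\in S:W_j\le0\}|$. Chebyshev's inequality and (\ref{rn}) yield
\[
\E(F1_{\mathcal E})\le\frac{32|S|}{rn_1\theta^2}\lesssim\frac{|S|\psi}{\epsilon^2\theta^2}.
\]

Suppose that $\mathcal E$ holds and $F\le q|S|/4$. At the smallest nonzero $|W_j|$ with $j\in S$, the ratio defining $T$ is at most $(1+F)/(|S|-F)\le q$, because $|S|\ge2/q$. All $|S|-F$ nonnull covariates with positive sign are then selected. Markov's inequality for $F$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{t4} and Remark~\ref{r:gap}}\label{s:t4}

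Let $s_0=\lceil2/q\rceil\le3/q$. Fix an orthonormal basis $(\phi_l)$, and let $z_{kl}$ and $\varepsilon$ be independent standard normal variables. Passing to subsequences, we may assume that $\theta^2=o(n^{-1}\log p)$ or that $\theta^2=o(h\log p)$.

\medskip
\noindent{\bf Scenario 1: $\theta^2=o(n^{-1}\log p)$.} Let $X_k=\sum_ll^{-\alpha/2}z_{kl}\phi_l$ and
\[
Y=\theta\sum_{j\in S}z_{j1}+(1-s_0\theta^2)^{1/2}\varepsilon ,
\]
with $S$ uniform among the sets of size $s_0$. These models belong to $\cM_0(\theta)$. Let $Z_S$ be the likelihood ratio with respect to the model in which $Y$ is standard normal and independent of $X$. Under that model, Mehler's formula gives $\E(Z_SZ_{S'})=(1-\theta^2|S\cap S'|)^{-n}$. The $\chi^2$ divergence of the mixture is therefore at most $(s_0^2/p)\exp(2ns_0\theta^2)=o(1)$. Under independence, $\PP(\widehat S\neq\emptyset)=\FDR\le\FDR^*$. The average power is thus at most $\FDR^*+o(1)$.

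\medskip
\noindent{\bf Scenario 2: $\theta^2=o(h\log p)$.} Choose $\gamma\to0$ so slowly that $\theta^2=o(\gamma^2h\log p)$. We place weak dependence among the covariates, show that validity forces most knockoffs to be close to their originals, and deduce that power is lost.

\emph{Step 1: a prior on the covariate law.} Let $J=\{1,\dots,\lfloor p^{1/3}\rfloor\}$ and $p'=p-|J|$. Let $z=(z_{kl})_{k\notin J,\,l\le L}$, and divide its coordinates into groups of size $K$ as follows.
\begin{itemize}
\item In Setting~I, $L=\lceil64n/p'\rceil$ and there is one group, of size $K=p'L$.
\item In Setting~II, $L=K=\lceil K_0\rceil$ and there is one group for each $k\notin J$.
\end{itemize}
In both cases $L^{-\alpha}\asymp h$. Put $\rho^2=\gamma h$ and $\tau^2=\rho^2/K$. Independently for each $j\in J$, draw a uniform group $k_j$ and a vector $a_j\sim\cN(0,\tau^2I_K)$. Let $x_j=a_j^\T z^{(k_j)}+z_{j1}$, and set
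\[
X_j=\frac12\Big(x_j\phi_1+\sum_{l\ge2}l^{-\alpha/2}z_{jl}\phi_l\Big)\quad(j\in J),\qquad X_k=\sum_{l\ge1}l^{-\alpha/2}z_{kl}\phi_l\quad(k\notin J).
\]

We claim that this law belongs to $\cP$ with prior probability $1-o(1)$. Write $x=Az+(z_{j1})_{j\in J}$, and let $A_k$ be the columns of $A$ that belong to curve $k$. By F2 and (\ref{II}), with probability $1-o(1)$ we have $\|A\|_{\cL}\le3\rho$ and $\max_k\|A_k\|\le3\rho$. In Setting~II the $k_j$ are also distinct with probability $1-o(1)$, as $|J|^2=o(p')$.

On this event Condition~\ref{c1} is immediate. Condition~\ref{c2} holds for large $n$, since the covariance of $(z,x)$ is within $O(\rho)=o(1)$ of the identity in operator norm. The precision matrix of $(z,x)$ is
\[
\begin{pmatrix}I+A^\T A&-A^\T\\-A&I\end{pmatrix}.
\]
The diagonal block of each curve dominates the identity, and the rest of its block row has Frobenius norm $O(\rho)$. The coefficients for regressing one curve's coordinates on the others therefore have Frobenius norm $O(\rho)$. Expressing the regressors through the curves multiplies this by at most $2L^{\alpha/2}$. So $\sum_k\|B_{jk}\|^2\lesssim\rho^2L^\alpha\lesssim\gamma\to0$ for every $j\in[p]$. In Setting~II the graph is a matching. Thus Condition~\ref{c3} holds too.

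All probabilities below include the prior.

\emph{Step 2: validity bounds a posterior distance.} Now let $x_j\in\mathbb R^m$ collect the values for all subjects. Obtain $\tilde x_j$ by replacing its first $n$ entries by $2\langle\widetilde X_{ij},\phi_1\rangle$. Put $D_j=x_j-\tilde x_j$ and $\bar x_j=(x_j+\tilde x_j)/2$. Let $Z_j$ be the $m\times K$ data matrix of group $k_j$, and define
\[
\Upsilon_j=(\tau^{-2}I+Z_j^\T Z_j)^{-1},\qquad\delta_j^2=D_j^\T Z_j\Upsilon_jZ_j^\T D_j,\qquad\delta^2=(\gamma\log p)^{-1}.
\]
Let $J_+=\{j\in J:\delta_j\ge\delta\}$. We show that
\begin{equation}\label{many}
\PP(|J_+|\ge|J|^{1/2})\le\FDR^*+o(1).
\end{equation}

Take the response $Y=z$, for which every $j\in J$ is null. For each draw from the prior, put
\[
W_j=\delta_j^{-1}D_j^\T Z_j(a_j-\Upsilon_jZ_j^\T\bar x_j)\quad(j\in J_+),\qquad W_j=0\quad(j\notin J_+),
\]
where $Z_j$ is read from the responses and the unlabelled curves. A swap of $j$ negates $D_j$ and changes no other ingredient, so this is a knockoff statistic.

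Condition on the curves, the knockoffs and all $k_j$. The sampler sees only the curves, so the $a_j$ are then independent with laws $\cN(\Upsilon_jZ_j^\T x_j,\Upsilon_j)$. Since $x_j-\bar x_j=D_j/2$, it follows for every sampler that
\[
W_j\sim\cN(\delta_j/2,\,1)\quad\text{independently over }j\in J_+ .
\]

Suppose that $|J_+|\ge|J|^{1/2}$. Let $\bar\Phi$ be the standard normal tail function, and define $t$ by $|J_+|\bar\Phi(t)=1$. Then $t\gtrsim\sqrt{\log p}$, so $u=\min(\delta,t)/2$ satisfies $tu\to\infty$. We use the inequality $\bar\Phi(v+u)\le e^{-vu}\bar\Phi(v)$ for $u,v\ge0$. The expected number of $W_j\le-t$ is at most $e^{-tu}\to0$. The number of $W_j\ge t$ dominates a binomial variable with mean $|J_+|\bar\Phi(t-u)\ge e^{tu/2}\to\infty$. With conditional probability $1-o(1)$ the filter therefore selects a nonempty set, consisting entirely of null covariates. Averaging over the prior proves (\ref{many}).

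\emph{Step 3: the posterior distance controls the Euclidean distance.} We show that, uniformly in $j\in J$,
\begin{equation}\label{dist}
\PP(\delta_j^2\ge\rho^2\|D_j\|^2/8)\to1 .
\end{equation}
We have $\delta_j^2\ge\tau^2\|Z_j^\T D_j\|^2/(1+\tau^2\|Z_j\|_{\cL}^2)$. Also $\tau^2(m+K)\to0$, because $m\le K$ in Setting~I and by (\ref{II}) in Setting~II. By F2 the denominator is at most 2 with probability $1-o(1)$. It thus suffices to prove that, with probability $1-o(1)$,
\begin{equation}\label{small}
\|Z_j^\T D_j\|^2\ge K\|D_j\|^2/4 .
\end{equation}
The vector $D_j$ is supported on the first $n$ coordinates. In Setting~I, (\ref{small}) follows from F2 and $K\ge64n$.

In Setting~II let $b=\lceil64n/K\rceil$. Any $b$ groups together give an $n\times bK$ Gaussian matrix on the labelled subjects. By F2, all these matrices have smallest singular value at least $\sqrt{bK}/2$, except with probability $2p^be^{-bK/32}=o(1)$. On that event, let $\mathcal B_j$ be the set of groups whose data matrix $Z$ satisfies $\|Z^\T D_j\|^2<K\|D_j\|^2/4$. Off the event, put $\mathcal B_j=\emptyset$. Then $|\mathcal B_j|<b$, since summing over $b$ such groups would contradict the singular value bound.

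The set $\mathcal B_j$ is a function of the curves and the knockoffs. Let $\mathcal I$ be their mutual information with $k_j$. Fano's inequality for lists gives
\[
\PP(k_j\in\mathcal B_j)\le\frac{\mathcal I+\log2}{\log(p'/b)}.
\]
The data on $z$ are independent of $k_j$, and given them only $x_j$ is informative. Using $v-\log(1+v)\le v^2$ for $v\ge-1/2$, and then (\ref{II}),
\begin{align*}
\mathcal I&\le\E\,\mathrm{KL}\big\{\cN(0,I+\tau^2Z_jZ_j^\T)\,\big\|\,\cN(0,(1+\rho^2)I)\big\}\\
&\le\tfrac12\tau^4\,\E\|Z_jZ_j^\T-KI\|^2=\frac{\rho^4m(m+1)}{2K}\le\gamma^2\log p .
\end{align*}
By $p\ge n$ and (\ref{II}), $p'/b\gtrsim pK/n\ge p^{1/(\alpha+1)}$. Hence $\PP(k_j\in\mathcal B_j)\to0$, which proves (\ref{small}) and (\ref{dist}).

\emph{Step 4: loss of power.} Draw $S\subset J$ uniformly among the sets of size $s_0$, independently of everything else, and let
\[
Y=2\theta\sum_{j\in S}x_j+\varepsilon/2 .
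\]
Then $\Theta_j=\theta\phi_1$ for $j\in S$, and $\sum_j\|\beta_j\|=4\theta s_0\le2$. On the event of Step~1, $\E Y^2\le8\theta^2s_0^2+1/4\le1$, so the model belongs to $\cM_0(\theta)$.

The joint law of the curves and the knockoffs is the same as in Step~2. By (\ref{many}), $S$ meets $J_+$ with probability at most $\FDR^*+o(1)$. By (\ref{dist}), outside an event of probability $\FDR^*+o(1)$,
\begin{equation}\label{close}
\theta\Big\|\sum_{j\in S}D_j\Big\|\le\frac{\sqrt8\,s_0\theta\delta}{\rho}=\frac{\sqrt8\,s_0\theta}{\gamma\sqrt{h\log p}}=o(1).
\end{equation}

Let $W$ be any knockoff statistic. Define $\bY^*$ like $\bY$, with $\bar x_j$ in place of $x_j$, and let $\widehat S^*$ be the set selected when $W$ is computed from $\bY^*$. Given $S$, the curves and the knockoffs, the total variation distance between $\bY$ and $\bY^*$ is at most the left side of (\ref{close}). Hence
\[
\PP(\widehat S\neq\emptyset)\le\PP(\widehat S^*\neq\emptyset)+\FDR^*+o(1).
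\]
Each $\bar x_j$ is invariant under swaps. For fixed $S$, the statistic computed from $\bY^*$ is therefore a knockoff statistic for the response $\varepsilon$, under which all covariates are null. So $\PP(\widehat S^*\neq\emptyset)\le\FDR^*+o(1)$. The average power is at most $2\,\FDR^*+o(1)$, which proves the theorem.

\medskip
For Remark~\ref{r:gap}, use Steps 1--3 with $\gamma\to0$ and $\gamma^2nh\log p\to\infty$. For $j\in J$ the leading eigenfunction is $\phi_1$, so $\|D_j\|^2\gtrsim n$ with probability $1-o(1)$. By (\ref{dist}), each $j\in J$ then lies in $J_+$ with probability $1-o(1)$. The left side of (\ref{many}) tends to one. \qed

\subsection{Proof of Theorem~\ref{t5}}

By Condition~\ref{c3}, $X_j=\sum_{k\in N_j}A_{jk}X_k+\varepsilon_j$, where $\sum_k\|A_{jk}\|_{\cL}\le M\sqrt s$ and $\varepsilon_j$ is independent of $X_{-j}$. The constraint on $v_j$ gives
\begin{equation}\label{bias}
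\|\bX_j^\T v_j-\varepsilon_j^\T v_j\|\le M\sqrt s\,C_1\sqrt{\log p}.
\end{equation}
The vector $v_j$ is a function of $(\bX_{-j},\bY)$. If $j$ is null, it is independent of $\varepsilon_j$, and F1 gives $\|\varepsilon_j^\T v_j\|\le C\sqrt{\log p}$ with probability at least $1-2p^{-2}$. A large $C_2$ and a union bound prove the first claim.

Now take a model in $\cM_0(\theta)$ and $j\in S$. Write $Y=\sum_{k\ne j}\langle\beta_k',X_k\rangle+u$, where $u$ is independent of $X_{-j}$ with variance $\sigma^2\in[1/4,1]$. Here $\sum_k\|\beta'_k\|\le2(1+M\sqrt s)$. Let $\mathbf u$ be the vector of the $n$ values of $u$. Every feasible $v$ then satisfies $|v^\T\bY-v^\T\mathbf u|\le C\sqrt{\log p}$.

For large $C_1$, F1 shows that $\mathbf u/\|\mathbf u\|$ is feasible with probability $1-o(1)$. By optimality of $v_j$, with probability $1-o(1)$,
\[
v_j^\T\mathbf u\ge\|\mathbf u\|-2C\sqrt{\log p}\ge\sigma\sqrt n/2 .
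\]
Finally, $\varepsilon_j=\Theta_ju/\sigma^2+\varepsilon_j'$, where $\varepsilon_j'$ is independent of $(X_{-j},Y)$ and has covariance at most $\Sigma_{jj}$. Combining this with (\ref{bias}) and F1 gives $\|\bX_j^\T v_j\|\ge\theta\sqrt n/2-C\sqrt{\log p}$ with probability $1-o(1)$, uniformly over the models and over $j\in S$. This exceeds the threshold when $n\theta^2/\log p\to\infty$. \qed

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs, {\it The Annals of Statistics} {\bf 43}: 2055--2085.
\item Barber, R. F. and Cand\`es, E. J. (2019). A knockoff filter for high-dimensional selective inference, {\it The Annals of Statistics} {\bf 47}: 2504--2537.
\item Barber, R. F., Cand\`es, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs, {\it The Annals of Statistics} {\bf 48}: 1409--1431.
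\item Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression, {\it Journal of the American Statistical Association} {\bf 107}: 1201--1216.
\item Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection, {\it Journal of the Royal Statistical Society: Series B} {\bf 80}: 551--577.
\item Dai, R. and Barber, R. F. (2016). The knockoff filter for FDR control in group-sparse and multitask regression, {\it Proceedings of the 33rd International Conference on Machine Learning}.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces, {\it Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland.
\item Dawid, A. P. (1981). Some matrix-variate distribution theory: notational considerations and a Bayesian application, {\it Biometrika} {\bf 68}: 265--274.
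\item Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space, {\it Proceedings of the American Mathematical Society} {\bf 17}: 413--415.
\item Fan, Y., Gao, L. and Lv, J. (2023). ARK: robust knockoffs inference with coupling, arXiv:2307.04400.
\item Fan, Y., Gao, L., Lv, J. and Xu, X. (2025). Asymptotic FDR control with model-X knockoffs: is moments matching sufficient?, arXiv:2502.05969.
\item Fang, Q., Jiang, Q. and Qiao, X. (2024). Large-scale multiple testing of cross-covariance functions with applications to functional network models, arXiv:2407.19399.
\item Huang, D. and Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning, {\it The Annals of Statistics} {\bf 48}: 3021--3042.
\item Ingster, Y. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression, {\it Journal of Machine Learning Research} {\bf 15}: 2869--2909.
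\item Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators, {\it Bernoulli} {\bf 23}: 110--133.
\item Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail?, arXiv:2107.06388.
\item Lundborg, A. R., Shah, R. D. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis, {\it Journal of the Royal Statistical Society: Series B} {\bf 84}: 1821--1850.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces, {\it The Annals of Probability} {\bf 22}: 1679--1706.
\item Qiao, X., Long, M. and Li, Q. (2024). Functional knockoffs selection with applications to functional data analysis in high dimensions, arXiv:2406.18189.
\item Reyero Lobo, A., Thirion, B. and Neuvial, P. (2026). Semi-knockoffs: a model-agnostic conditional independence testing method with finite-sample guarantees, arXiv:2601.23124.
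\item Zhu, Y. and Bradic, J. (2018). Significance testing in non-sparse high-dimensional linear models, {\it Electronic Journal of Statistics} {\bf 12}: 3312--3364.
\end{description}

\end{document}
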